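# When Is Linear Attention Solvable? A Classification for Bilinear Models and Its Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of neural scaling laws rely on models whose learning dynamics can be solved. The known non-linear solutions need special data, such as whitened inputs or the sparse tasks of Lyu et al. (2025). This paper determines which data admit such a solution. We study gradient flow on the square loss for models that are bilinear in their weights, including one-layer linear self-attention with merged key and query. We call the data *solvable* if, for all labels, the predictions of a two-head model trained from vanishing initialization are meromorphic functions of time.

We prove that the data are solvable if and only if the nonzero eigenspaces of their second-moment operator are closed under $H\mapsto HH^TH$ and annihilate one another. In that case we solve the dynamics for any number of heads, and from isotropic initialization the loss is exactly a sum of independent one-task curves. The same condition is necessary for formulas with radicals, provided they hold for all labels and balanced initializations. For in-context linear regression in dimension at least two, we also prove that for almost every input covariance the one-head trajectory from vanishing initialization has no elementary or Liouvillian formula.

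## 1 Introduction

The loss of large language models falls as a power of model size and training time (Kaplan et al., 2020; Hoffmann et al., 2022). A scaling law in time is a statement about an entire training trajectory. Its theory has therefore been built largely on models whose trajectories can be written down.

Few non-linear models have this property. Fukumizu (1998) and Saxe et al. (2014) solved two-layer linear networks with whitened inputs, and Pinson et al. (2023) treated linear convolutions. For attention, Zhang et al. (2024) found the parameters to which in-context linear regression converges. Zhang et al. (2025) found the trajectory when the input covariance is white.

Lyu et al. (2025) derived neural scaling laws for linear self-attention from a multitask sparse feature regression (MSFR) problem. Its data matrices satisfy an *idempotent-like* identity $H^2=\mu H$ at large context length, which turns the dynamics into Riccati equations. They proposed to look for other tasks with this structure.

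These results give sufficient conditions and leave the reach of the approach unknown. *Which data make attention solvable? Could a better change of variables remove whitening or sparsity? Why do solvable models keep producing the same scaling laws?* We answer these questions for bilinear models. Further related works are discussed in Appendix A.

**Our Contributions.**

1. We give *a necessary and sufficient condition for solvability* of a bilinear model, in the sense stated in the abstract (Theorem 3.1). The data need only have finite second moments. The condition is a multitask form of the idempotent-like identity, and every solvable case reduces to matrix Riccati equations.

2. We show that *wider classes of formulas meet the same obstruction*. Radicals do not help if the formula must cover all labels and balanced initializations (Theorem 3.2). Logarithms and integrals do not help for generic in-context linear regression (Theorem 3.3).

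3. We derive *the time scaling law of every solvable model* with power-law spectra and isotropic initialization (Theorem 4.1). Every such model has the loss curve of a collection of independent tasks.

## 2 Setup of Framework

**Notations.** We write $\langle A,C\rangle=\operatorname{tr}(A^TC)$, and $|\cdot|$ for Euclidean and Frobenius norms. For vectors, $u\circ z=(uz^T+zu^T)/2$. The dot product is extended bilinearly to complex vectors. A dot above a symbol denotes its time derivative.

### 2.1 Linear Self-Attention as a Bilinear Model

A random input determines a *data matrix* $H\in\mathbb R^{d_1\times d_2}$ and a label $y$, both with finite second moments. A bilinear model with $h$ heads has prediction and loss

$$f=\sum_{i=1}^h v_i^THw_i,\qquad L=\tfrac12\,\mathbb E(f-y)^2 .$$

Given a prompt $\Phi$ with query $\hat\phi$, a linear self-attention head predicts $v^T\Phi\Phi^TW_{KQ}\hat\phi$. This is the case $H=\hat\phi^T\otimes\Phi\Phi^T$ and $w=\operatorname{vec}W_{KQ}$. Two-layer linear networks, whether dense, diagonal or convolutional, are also bilinear.

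### 2.2 Learning Dynamics

Collect the heads in matrices $V,W$, let $n=d_1+d_2$, and put

$$\Theta=\begin{bmatrix}V\\W\end{bmatrix},\quad X=\Theta\Theta^T,\quad A=\begin{bmatrix}0&H\\H^T&0\end{bmatrix},\quad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$

Then $f=\langle A,X\rangle/2$, and gradient flow reads

$$\textbf{Learning dynamics:}\quad \dot\Theta=(B-\mathcal KX)\Theta,\qquad B=\mathbb E[yA],\quad \mathcal KX=\tfrac12\mathbb E[\langle A,X\rangle A].\tag{1}$$

The operator $\mathcal K$ is positive semidefinite on symmetric matrices. Its range $\mathcal A$ is the span of the data, and every element of $\mathcal A$ anticommutes with $J$. As the labels vary, $B$ ranges over $\mathcal A$.

Knowing the predictions is equivalent to knowing $F=\mathcal KX$, or to knowing $\langle C,X\rangle$ for all $C\in\mathcal A$. If $L_*$ is the least-squares loss of $y$ on $H$, then

$$L-L_*=\tfrac14\langle B-F,\mathcal K^{-1}(B-F)\rangle.\tag{2}$$

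### 2.3 Solvability

We use three kinds of initialization.

- A trajectory has *vanishing initialization* if $\Theta(t)\to0$ exponentially as $t\to-\infty$. This idealizes training from small weights.
- It is *balanced* if $V^TV=W^TW$. The difference of these matrices is conserved, so vanishing initialization implies balance.
- It has *isotropic initialization* if $X(0)=\sigma^2I$. This is the many-head limit of independent centered weights with variance $\sigma^2/h$.

**Definition 2.1.** The data are *solvable* if, for every $B\in\mathcal A$ and every two-head trajectory with vanishing initialization, the predictions extend to meromorphic functions of $t\in\mathbb C$.

The definition prescribes no method of solution. It admits every rational expression in $t$, matrix exponentials, elliptic functions and arbitrary entire functions.

## 3 A Classification of Solvable Attention

### 3.1 The Solvable Data and Their Solution

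Let $\kappa_1,\kappa_2,\dots$ be the distinct nonzero eigenvalues of $\mathcal K$, with eigenspaces $\mathcal A_1,\mathcal A_2,\dots$. We call the data **cube-closed** if

$$A^3\in\mathcal A_j\ \text{ for all }A\in\mathcal A_j,\qquad AA'=0\ \text{ for all }A\in\mathcal A_i,\ A'\in\mathcal A_j,\ i\ne j.\tag{3}$$

Equivalently, the nonzero eigenspaces of $\mathbb E[\operatorname{vec}H\operatorname{vec}H^T]$ are closed under $H\mapsto HH^TH$, and $H^TH'=0$, $HH'^T=0$ for members of different eigenspaces. We write $B_j,F_j$ for the components of $B,F$ in $\mathcal A_j$.

**Procedure sketch.** The difficult direction is to extract (3) from the existence of a formula. Every bilinear model has one logistic trajectory, along a direction that maximizes the mean squared output. We perturb this trajectory and follow it around loops in complex time. Adding a small second head shows that its target $Y$ satisfies $Y^3=Y$. Perturbing the labels shows that top eigenvectors of nearby targets are again maximizers. These two facts let us remove such matrices $Y$ from any element of $\mathcal A$, one at a time, which gives (3).

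**Theorem 3.1** (Classification). *The data of a bilinear model are solvable if and only if they are cube-closed. For cube-closed data, any labels and any number of heads, the solutions are as follows.*

*(a) From vanishing initialization, $F_j=F_j^+-JF_j^+J$, where $F_j^+$ is supported on the positive spectral subspace of $B_j$. On that subspace,*

$$F_j^+(t)=e^{B_jt}F_j^+(0)\left[I+B_j^{-1}(e^{2B_jt}-I)F_j^+(0)\right]^{-1}e^{B_jt}.\tag{4}$$

*(b) From isotropic initialization, $B_j-F_j(t)=B_j\,r(B_j,\sigma^2\kappa_j,t)$, where*

$$r(b,\varepsilon,t)=\frac{\lambda^2}{b^2+\varepsilon^2\cosh2\lambda t+\varepsilon\lambda\sinh2\lambda t},\qquad\lambda=\sqrt{b^2+\varepsilon^2}.\tag{5}$$

We prove sufficiency in Appendix B and necessity in Appendix C.

**Remark.** Condition (3) is easy to test.

- *MSFR at large context length is solvable.* Different tasks use different parameters, and $H_s^2=\mu_sH_s$ gives closure under cubes. Formula (5) is then an instance of the solution of Lyu et al. (2025).
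- *Whitening is necessary.* For a dense two-layer linear network, $H=e_ix^T$, and $H^TH'\neq0$ for two nonzero inputs sharing an output. The network is thus solvable exactly when the nonzero eigenvalues of $\mathbb E[xx^T]$ are equal.
- *Overlapping tasks can be solvable.* Examples are white data on the symmetric matrices, on the antisymmetric matrices, or on any matrix algebra closed under transposition.
- *The class is larger than that of Jordan triple systems.* The cross-product matrices $H_x:z\mapsto x\times z$ on $\mathbb R^7$ satisfy $H_xH_x^TH_x=|x|^2H_x$. They are not closed under $HH'^TH$. For orthonormal $x,x'$, the matrix $H_xH_{x'}^TH_x$ has rank four, whereas every nonzero $H_x$ has rank six.

### 3.2 Wider Classes of Formulas

Meromorphic functions exclude square roots and logarithms. We first admit all algebraic operations. A function is *algebroid of degree at most $k$* if it satisfies a nonzero polynomial equation of degree at most $k$ with entire coefficients.

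**Theorem 3.2** (Radicals). *Suppose there is a $k$ such that, for all labels and all balanced two-head initializations, the predictions are algebroid of degree at most $k$. Then the data are cube-closed.*

For the standard in-context task we can fix the true labels and admit still more formulas. Take independent tokens $x_1,\dots,x_\psi,\hat x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$. Their labels are $y_i=\omega\cdot x_i$ and $y=\omega\cdot\hat x$, with $\omega\sim\mathcal N(0,I)$ drawn afresh for each prompt. The one-head model of Zhang et al. (2024; 2025) has trainable $v\in\mathbb R$ and $U\in\mathbb R^{d\times d}$, and predicts

$$f=v\,\Big(\frac1\psi\sum_iy_ix_i\Big)^TU\hat x.\tag{6}$$

A function is *Liouvillian* if it is built from constants by finitely many algebraic operations, exponentials and integrals. All elementary functions are Liouvillian.

**Theorem 3.3** (In-context regression). *Let $d\ge2$ and $\psi\ge1$. For Lebesgue-almost every positive definite $\Sigma$, no nonconstant prediction of model (6), trained from vanishing initialization, is a Liouvillian function of time.*

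Separate key and query matrices make the model homogeneous of degree three. Then no choice of data helps.

**Proposition 3.4** (Higher degree). *Let the prediction be a homogeneous polynomial of degree $p\ge3$ in the weights, with square-integrable coefficients, and not almost surely zero. For some labels, there is a trajectory leaving the origin whose nonzero predictions are not algebroid.*

These results are proved in Appendices D and E.

## 4 Neural Scaling Laws for Solvable Attention

For solvable data, list the positive eigenvalues of all the $B_j$, with multiplicity, as $b_1,\dots,b_D$. We call these the *modes*. Let $k_i$ be the eigenvalue $\kappa_j$ of the block containing mode $i$, and let $e_i=b_i^2/k_i$ be its energy.

**Theorem 4.1** (Time scaling law). *For solvable data and isotropic initialization with $\sigma>0$,*

$$L(t)-L_*=\frac12\sum_{i=1}^De_i\,r(b_i,\sigma^2k_i,t)^2.\tag{7}$$

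*Suppose $k_i\asymp i^{-a}$ and $e_i\asymp i^{-1-\chi}$ with $a,\chi>0$, and put $\nu=\min\{a,(a+\chi+1)/2\}$. Then Table 1 holds for $t\ge C$ and $D\ge Ct^{1/\nu}$. All constants depend only on $a,\chi,\sigma$ and the constants in the two power laws.*

Table 1: Time scaling laws of solvable bilinear models

| Condition | Order of $L(t)-L_*$ |
|---|---|
| $\chi\ge a-1$ | $t^{-\chi/a}$ |
| $\chi<a-1$ | $(t/\log t)^{-2\chi/(a+\chi+1)}$ |

**Solvability forces independent modes.** Michaud et al. (2023) postulate that learning splits into independent tasks, and MSFR builds this into its data. Theorems 3.1 and 4.1 derive the splitting from solvability alone. Two solvable models with the same pairs $(k_i,e_i)$ and the same $\sigma$ have identical excess loss curves, whatever their bilinear architecture.

**The MSFR exponents hold throughout the class.** Lyu et al. (2025) use task frequencies $s^{-\alpha}$, context lengths $s^{-\beta}$ and large task strengths $s^{-\gamma}$. These give $a=\alpha+2\beta+4\gamma$ and $\chi=\alpha+2\gamma-1$. Table 1 returns their exponents $(\alpha-1)/\alpha$ and $(\alpha+2\gamma-1)/(\alpha+\beta+3\gamma)$. The second carries a logarithm here because our initialization is not tuned to each task.

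Agreement among solvable models is therefore no evidence that exponents are independent of architecture in general. Indeed, Bordelon et al. (2025) and Watanabe et al. (2026) report faster time laws for linear networks with anisotropic inputs, which lie outside the class.

## 5 Conclusion

We classified the bilinear models whose gradient flow from vanishing initialization is meromorphic for all labels. The idempotent-like structure, in the form (3), is necessary as well as sufficient, and it determines the time scaling law.

The classification has limits. Data violating (3) may have formulas for special labels, as in Gidel et al. (2019), or admit implicit and asymptotic solutions. We do not prove a converse to Theorem 3.2, and we do not treat softmax attention.

# Appendix

- Appendix A discusses related works.
- Appendices B and C prove the two directions of Theorem 3.1.
- Appendices D and E treat the wider classes of formulas.
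- Appendix F derives the scaling laws.

## A Additional Related Works

The matrix Riccati solution goes back to Fukumizu (1998) and was extended by Braun et al. (2022) and Dominé et al. (2025), always with whitened inputs. Ziyin et al. (2026) study general models that are quadratic in their weights and obtain a Riccati solution in a special case. Formulas (4) and (5) are of these known types. Our contribution is their exact range of validity and the proof that no other data are solvable.

Testing solvability by single-valuedness in complex time is due to Kovalevskaya (1889). Detecting branching through variational equations follows Ziglin (1982) and, at higher order, Morales-Ruiz et al. (2007). Complex operator spaces closed under $H\mapsto HH^*H$ are the $J^*$-algebras of Harris (1974). The decomposition in Appendix C.4 imitates the spectral theorem for Jordan triples (Loos, 1977).

We use the strong unstable manifold theorem in the following form. For a smooth vector field, the points whose backward orbits converge exponentially to an equilibrium form a smooth immersed manifold, tangent to the unstable eigenspace. Its tangent vectors along an orbit are the solutions of the linearized equation that decay exponentially as $t\to-\infty$.

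## B Solution for Cube-Closed Data

By (3), the spaces $\mathcal A_j$ act on mutually orthogonal $J$-invariant subspaces of $\mathbb R^n$, and (1) splits accordingly. We may thus assume $\mathcal K=\kappa\Pi$, where $\Pi$ is the orthogonal projection onto a space $\mathcal A$ closed under cubes.

**Step I: odd functions.** Differentiating the cube gives

$$D_A(C):=A^2C+ACA+CA^2\in\mathcal A\qquad(A,C\in\mathcal A).$$

Taking $C=A,A^3,\dots$ shows that $\mathcal A$ contains all odd powers of $A$. By interpolation it contains every odd function of $A$.

**Step II: isotropic initialization.** Put $\varepsilon=\sigma^2\kappa$, and let $c(b,t)$ solve $\dot c=b-\varepsilon\sinh2c$ with $c(b,0)=0$. This function is odd in $b$, so $\sinh 2c(B,t)\in\mathcal A$. The matrix $\cosh2c(B,t)$ commutes with $J$ and is therefore orthogonal to $\mathcal A$.

Consequently $X=\sigma^2e^{2c(B,t)}$ has $F=\varepsilon\sinh2c(B,t)$ and solves $\dot X=(B-F)X+X(B-F)$. The function $G=e^{2c}$ obeys $\dot G=2bG-\varepsilon(G^2-1)$, so

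$$G=\frac{\lambda+(\varepsilon+b)\tanh\lambda t}{\lambda+(\varepsilon-b)\tanh\lambda t}.$$

Substitution into $b-\varepsilon(G-G^{-1})/2$ gives $b\,r(b,\varepsilon,t)$, proving (b).

**Step III: an invariant subspace.** Let $E_\pm$ be the positive and negative spectral subspaces of $B$, which $J$ exchanges, and let $T=\operatorname{sign}B\in\mathcal A$. The operator $D_T$ is self-adjoint and preserves $\mathcal A$, so it commutes with $\Pi$. Its eigenspace for the eigenvalue $3$ is $\operatorname{Sym}(E_+)\oplus\operatorname{Sym}(E_-)$.

The intersection of this eigenspace with $\mathcal A$ is $\{S-JSJ:S\in\mathcal J\}$ for a subspace $\mathcal J\subset\operatorname{Sym}(E_+)$. For $X\in\operatorname{Sym}(E_+)$ it follows that

$$F=F^+-JF^+J,\qquad F^+=\tfrac\kappa2\,\Pi_{\mathcal J}X.$$

The matrices $\Theta$ with columns in $E_+$ therefore form an invariant subspace. This subspace is the unstable eigenspace at the origin, so it contains every trajectory with vanishing initialization.

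**Step IV: the Riccati equation.** The space $\mathcal J$ contains $B|_{E_+}$ and the identity of $E_+$, and is closed under cubes. Expanding $(S+sI)^3$ in $s$ shows that it is closed under squares. For $S\in\mathcal J$, the self-adjoint map $X\mapsto SX+XS$ thus preserves $\mathcal J$ and commutes with $\Pi_{\mathcal J}$. Projecting the equation for $X$ gives

$$\dot F^+=BF^++F^+B-2(F^+)^2$$

on $E_+$. Differentiation verifies that its solution is (4), which is meromorphic. ∎

## C Solvable Data Are Cube-Closed

The proof uses only that $\mathcal K\neq0$ is positive semidefinite and that its range anticommutes with $J$.

### C.1 The Logistic Trajectory

For $C,C'\in\mathcal A$ and $\theta\in\mathbb R^n$ define

$$(C,C')=\langle C,\mathcal K^{-1}C'\rangle,\quad\|C\|^2=(C,C),\quad Y_\theta=\mathcal K(\theta\theta^T),\quad q(\theta)=\|Y_\theta\|^2.$$

Thus $(C,Y_\theta)=\theta^TC\theta$. After rescaling the weights, the maximum of $q$ on the unit sphere is $1$. Let $\mathcal U$ be the set of maximizers and $\mathcal M=\{Y_u:u\in\mathcal U\}$. Since $Y_{Ju}=-Y_u$, the compact set $\mathcal M$ is symmetric.

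By Cauchy–Schwarz and its equality case, each $Y\in\mathcal M$ has spectrum in $[-1,1]$, and for unit vectors $v$,

$$Yv=v\iff Y_v=Y.\tag{8}$$

Fix $u\in\mathcal U$ and $Y=Y_u$. Define $N$ by $Nz=\mathcal K(u\circ z)u$. It is symmetric and positive semidefinite, with $Nu=u$. On $u^\perp$ put $P=(I-Y)/2$. For $z\perp u$,

$$q(u+z)=1+2z^TYz+4z^TNz+O(|z|^3)\le(1+|z|^2)^2.$$

Hence, on $u^\perp$,

$$0\preceq N\preceq P\preceq I.\tag{9}$$

For $B=Y$, equation (1) has the solution $\sqrt x\,u$, where

$$x(t)=(1+e^{-2t})^{-1},\qquad\dot x=2x(1-x).$$

We continue solutions along loops in $x\in\mathbb C\setminus\{0,1\}$ based at $x(0)=1/2$. Let $\gamma_0,\gamma_1$ be the circles around $0,1$. A loop is *time-closed* if it lifts to a closed path in $t$. This happens exactly when its winding numbers about $0$ and $1$ agree. Every loop is, up to homotopy, a power of $\gamma_0$ followed by a time-closed loop.

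Solutions with nearby initial values and parameters can be continued along any fixed loop, and depend analytically on these data. Meromorphic predictions return to themselves along a time-closed loop. So does any limit of their rescaled deviations from multiples of $x$.

### C.2 Adding a Head

**Lemma C.1.** *For solvable data, every $Y\in\mathcal M$ satisfies $Y^3=Y$.*

*Proof.* The spectrum of $Y$ is symmetric. If the claim fails, then $Yv=av$ for a unit vector $v$ and some $a\in(0,1)$.

Take $B=Y$ and the two-head trajectory $[\sqrt x\,u,\,0]$. The variation $[0,\,x^{a/2}v]$ solves the linearized equation and decays exponentially at $-\infty$. It is therefore tangent to a smooth family $\Theta_\delta$ of trajectories with vanishing initialization. For some vector function $\eta$,

$$X_\delta=xuu^T+\delta^2Z+o(\delta^2),\qquad Z=x^avv^T+u\circ\eta .$$

The matrix $Z$ solves the linearized equation

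$$\dot Z=(1-x)(YZ+ZY)-x\big(\mathcal K(Z)uu^T+uu^T\mathcal K(Z)\big).$$

Put $\zeta=u^TZu$. Then $u^T\mathcal K(Z)u=\langle Y,Z\rangle=\zeta+ax^a$, so $\dot\zeta=2(1-2x)\zeta-2ax^{1+a}$. Integration gives

$$\langle Y,Z\rangle=ax^a-a\,x(1-x)\int\frac{x^{a-1}}{(1-x)^2}\,dx .$$

The loop $\gamma_0\gamma_1\gamma_0^{-1}\gamma_1^{-1}$ is time-closed and fixes $x^a$. Each traversal adds $2\pi i(a-1)(e^{2\pi ia}-1)\ne0$ to the integral. But $\langle Y,Z\rangle$ is a variation of the predictions and must return to itself. ∎

### C.3 Perturbing the Labels

**Lemma C.2.** *For solvable data, if $B\in\mathcal A$ is sufficiently close to $Y\in\mathcal M$, then every unit top eigenvector of $B$ lies in $\mathcal U$.*

*Proof.* Suppose that $B_m\to Y$ have unit top eigenvectors $u_m\notin\mathcal U$. We pass to subsequences freely.

**Step I: the defect.** We may assume $u_m\to u$. By (8), $Y_u=Y$, so $q(u_m)\to1$. A polynomial has finitely many critical values on the sphere, so $u_m$ is not a critical point of $q$ for large $m$.

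Rescale $B_m$ to have top eigenvalue $q(u_m)$. Then divide both $B_m$ and $\mathcal K$ by $q(u_m)$, which only rescales time. All these factors tend to $1$. In the $m$-th flow we now have

$$B_mu_m=u_m,\qquad Y_{u_m}u_m=u_m+g_m,\qquad0\ne g_m\perp u_m .$$

Put $\delta_m=|g_m|\to0$, and assume $g_m/\delta_m\to g$, a unit vector in $u^\perp$. The matrices $C_m=Y_{u_m}-B_m$ belong to $\mathcal A$, tend to zero, and satisfy $C_mu_m=g_m$.

**Step II: the limiting equation.** On a half-plane $\operatorname{Re}t\le-T$, consider

$$\theta(t)=e^tu_m-\int_0^\infty e^{\tau B_m}\,(Y_\theta\theta)(t-\tau)\,d\tau .$$

The operator norm of $e^{\tau B_m}$ is $e^\tau$, and $Y_\theta\theta$ is cubic. For large $T$, independent of $m$, the right side is thus a contraction on a ball around $e^tu_m$ in the norm $\sup e^{-3\operatorname{Re}t}|\cdot|$. Its fixed point $\theta_m$ is a holomorphic trajectory with vanishing initialization. Uniqueness gives $\theta_m(t+\pi i)=-\theta_m(t)$.

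The function $\sqrt x\,u_m$ satisfies (1) up to the defect $x^{3/2}g_m$. Hence $\theta_m-\sqrt x\,u_m=O(\delta_me^{3\operatorname{Re}t})$ on the half-plane. By Montel's theorem and Grönwall's inequality,

$$\theta_m=\sqrt x\,\big(u_m+\delta_mz+o(\delta_m)\big)\tag{10}$$

along every fixed path. Linearizing (1) gives $\dot z=-(1-x)(I-Y)z-2xNz-xg$.

The function $z$ is holomorphic at $x=0$ and vanishes there. Its component along $u$ is a multiple of $1-x$, hence zero. Thus $z\perp u$ and

$$\frac{dz}{dx}=-\frac{Pz}{x}-\frac{Nz+g/2}{1-x}.\tag{11}$$

**Step III: a single-valued component.** Since $C_mu_m=g_m\perp u_m$ and $C_m\to0$, expansion (10) gives

$$\delta_m^{-2}\,\theta_m^TC_m\theta_m\longrightarrow2x\,g\cdot z.\tag{12}$$

The left side is a linear combination of predictions. Hence $g\cdot z$ is fixed by all time-closed loops. It is also fixed by $\gamma_0$, so it is single-valued and holomorphic on $\mathbb C\setminus\{1\}$.

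**Step IV: growth.** Along rays into $x=1$, with $\tau=-\log|1-x|$, and rays into $\infty$, with $\tau=\log|x|$, equation (11) becomes respectively

$$\frac{dz}{d\tau}=-Nz+O(1+e^{-\tau}|z|),\qquad\frac{dz}{d\tau}=-(P-N)z+O(1+e^{-\tau}|z|).$$

By (9), $|z|=O(\tau)$ in both cases, uniformly over bounded ranges of angles. Both singularities of $g\cdot z$ are therefore removable, and $g\cdot z$ is constant.

However, (11) gives $z=-\tfrac x2(I+P)^{-1}g+O(x^2)$. So $g\cdot z$ has a strictly negative derivative at $x=0$, a contradiction. ∎

### C.4 Recovering the Algebra

From here on we use only the conclusions of Lemmas C.1 and C.2.

**Step I: a local identity.** Let $Y\in\mathcal M$ have rank $\kappa$. Take $C\in\mathcal A$ with $(C,Y)=0$, and put $B=Y+\epsilon C$ for small $\epsilon>0$. Let $b$ be the top eigenvalue of $B$ and $v$ a unit top eigenvector. Then $Y_\epsilon:=Y_v\in\mathcal M$, and

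$$1=(B,Y)\le b=(B,Y_\epsilon)\le\|B\|=1+O(\epsilon^2).$$

It follows that $\|Y_\epsilon-B\|^2\le\epsilon^2\|C\|^2$, so $Y_\epsilon=Y+O(\epsilon)$. On $\mathcal M$ the rank equals the trace of the square, so $Y_\epsilon$ also has rank $\kappa$.

By (8), every unit vector fixed by $Y_\epsilon$ has Rayleigh quotient $b$ for $B$, and is thus a top eigenvector. Hence $B-bY_\epsilon$ vanishes on the $1$-eigenspace of $Y_\epsilon$. Conjugation by $J$ gives the same on the $(-1)$-eigenspace. Therefore

$$BY_\epsilon=bY_\epsilon^2.\tag{13}$$

**Step II: $Y$ is an eigenvector of $\mathcal K$.** The trace of (13) reads

$$\kappa-\tfrac12|Y_\epsilon-Y|^2+\epsilon\langle C,Y_\epsilon\rangle=b\kappa .$$

Terms of order $\epsilon$ give $\langle C,Y\rangle=0$. This holds whenever $(C,Y)=0$, so $\mathcal K^{-1}Y$ is proportional to $Y$. Since $(Y,Y)=1$ and $\langle Y,Y\rangle=\kappa$, we obtain $\mathcal KY=\kappa Y$.

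**Step III: removing one term.** Let $\mathcal M_\kappa$ be the compact symmetric set of elements of $\mathcal M$ with rank $\kappa$, and let $\mathcal E$ be its span. Given $A\in\mathcal A$, choose any $Y\in\mathcal M_\kappa$ maximizing $(A,Y)$. Put $\lambda=(A,Y)$ and $C=A-\lambda Y$.

In Step I we now have $B=(1-\epsilon\lambda)Y+\epsilon A$. Thus $Y$ is the unique maximizer of $(B,\cdot)$ on $\mathcal M_\kappa$. This forces $Y_\epsilon=Y$ and $b=1$, and (13) becomes

$$(A-\lambda Y)Y=0.\tag{14}$$

If $A\perp\mathcal E$, every $Y\in\mathcal M_\kappa$ is a maximizer and $\lambda=0$. So $A$ annihilates $\mathcal E$.

If $0\ne A\in\mathcal E$, then $\lambda>0$ and $C\in\mathcal E$. By (14), $\operatorname{rank}C<\operatorname{rank}A$ and $A^3=\lambda^3Y+C^3$. Induction on the rank shows that $\mathcal E$ is closed under cubes.

**Step IV: induction on the data.** The complement $\mathcal A'=\mathcal A\cap\mathcal E^\perp$ is $\mathcal K$-invariant and annihilates $\mathcal E$. The ranges of its elements span a $J$-invariant subspace of $\mathbb R^n$. For targets in $\mathcal A'$ and heads in that subspace, (1) is the flow of the operator $\mathcal K|_{\mathcal A'}$. This smaller model inherits the hypothesis.

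By induction on $\dim\mathcal A$, the space $\mathcal A$ is a sum of mutually annihilating subspaces. Each is closed under cubes and lies in an eigenspace of $\mathcal K$. Grouping them by eigenvalue gives (3). ∎

## D Formulas with Radicals

We prove Theorem 3.2. An algebroid germ of degree at most $k$ has at most $k$ continuations. The predictions and their variations therefore return to themselves after $k!$ traversals of any time-closed loop.

The proof of Lemma C.1 still applies, because its loop adds the same nonzero constant each time. It remains to reprove Lemma C.2. Keep Steps I and II of that proof, and write $z_*$ for the solution of (11) vanishing at $0$.

**Step I: more trajectories.** Let $\mathcal W\subset u^\perp$ be the smallest $P$-invariant subspace containing $g$ and $N(u^\perp)$. Let $\mathcal S$ be the affine space of solutions of (11), near $x=1/2$, with values in the complexification of $\mathcal W$. It contains $z_*$, and loops act on it by affine maps.

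For $C\in\mathcal A$ the matrix $CJ$ is antisymmetric. Hence $NJu=0$ and $g_m\cdot Ju_m=0$. Since $PJu=Ju$, we have $\mathcal W\perp Ju$. Also $u_m\perp Ju_m$, as these are eigenvectors of $B_m$ with eigenvalues $\pm1$.

Given a real $z\in\mathcal S$, let $z'_m$ be the projection of $\delta_mz|_{t=0}$ orthogonal to $u_m$ and $Ju_m$. The initial value

$$\theta_m(0)=2^{-1/2}\big(u_m+z'_m-\tfrac12(z_m'^TJz'_m)Ju_m\big)$$

is balanced, and its trajectory satisfies (10) and (12). The first variation of $\theta_m^TC\theta_m$ is $2x\,(Cu)\cdot z$, and every vector in the range of $N$ has the form $Cu$. Thus $\gamma^{k!}$ fixes both $g\cdot z$ and $Nz$ whenever $\gamma$ is time-closed.

**Step II: a rational solution.** The difference $\Delta=\gamma^{k!}z-z$ satisfies $N\Delta=0$, $g\cdot\Delta=0$ and $x\,d\Delta/dx=-P\Delta$. Repeated differentiation makes it orthogonal to $\mathcal W$, so $\Delta=0$.

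Time-closed loops therefore act on $\mathcal S$ through a group of finite exponent. By Burnside's theorem, a complex linear group of finite exponent is finite. Since $\gamma_0$ fixes $z_*$, the orbit of $z_*$ under all loops is finite.

Let $\bar z$ be the average of this orbit. It is single-valued, and it is real because the orbit is stable under complex conjugation. It grows at most logarithmically at $1$ and $\infty$, as in Lemma C.2, and is $O(1/|x|)$ at $0$ because $P\preceq I$. Hence $\bar z=z_0+w/x$ for real vectors $z_0,w$. Substitution into (11) gives

$$Pw=w,\qquad Pz_0=-Nw,\qquad g=-2N(z_0+w).\tag{15}$$

**Step III: the second variation.** Write the trajectories of Step I as $\theta_m=\sqrt\xi\,(u_m+z_m)$ with $z_m\perp u_m$, so that $\xi(0)=x(0)$. With $S=Y+2N$, the component of (1) along $u_m$ is

$$\dot\xi=2\xi\Big[1-\xi\big(1+\delta_m^2(3g\cdot z+z^TSz)+o(\delta_m^2)\big)\Big].$$

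Consequently

$$\frac{\theta_m^TB_m\theta_m-x}{\delta_m^2}\longrightarrow x\,z^TYz-x(1-x)\int\Omega(z),\qquad\Omega(z)=\frac{3g\cdot z+z^TSz}{(1-x)^2}\,dx .$$

So $\Omega(z)$ has zero integral over every time-closed loop that fixes $z$.

By Lemma C.1, the eigenvalues of $P$ lie in $\{0,\frac12,1\}$. By (9), $\ker P$ decouples in (11). The remaining exponents at $x=0$ lie in $\{-\frac12,-1\}$, so no logarithms occur there. Thus $\gamma_0^2$ acts trivially on $\mathcal S$.

For any loop $\gamma$, the loop $\gamma_0^2\gamma\gamma_0^{-2}\gamma^{-1}$ is time-closed and acts trivially on $\mathcal S$. Therefore the polynomial

$$\rho(z)=\frac1{4\pi i}\oint_{\gamma_0^2}\Omega(z)$$

satisfies $\rho(\gamma z)=\rho(z)$, first for real $z$ and then on all of $\mathcal S$.

**Step IV: positivity.** The derivative of $\rho$ at the fixed point $\bar z$ is a linear form invariant under all loops. It vanishes on $\bar z-z_*$, whose orbit has average zero. Since $\bar z-z_*=w/x+z_0+O(x)$, computing the residue gives

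$$3g\cdot w+4w^TSw+4w^TSz_0=0 .$$

Put $n_0=w^TNw$ and $p_0=z_0^TPz_0$. By (15),

$$g\cdot w=2p_0-2n_0,\qquad w^TSw=2n_0-|w|^2,\qquad w^TSz_0=n_0-2p_0 .$$

Using also $|Pz_0|=|Nw|$, we obtain

$$0=2|w|^2-3n_0+p_0=w^T(I-N)(2I-N)w+z_0^T(P-P^2)z_0 .$$

Both terms are nonnegative by (9), so $Nw=w$. Then (15) gives $P(z_0+w)=0$. Hence $N(z_0+w)=0$ by (9), and $g=0$. This contradicts $|g|=1$, and Appendix C.4 completes the proof. ∎

## E In-Context Regression and Higher Degree

### E.1 Proof of Theorem 3.3

We use two published results.

- If $K\ne\mathbb C$ is a differential subfield of a Liouvillian extension of $\mathbb C$ with constants $\mathbb C$, and $K\supset\mathbb C$, then some nonconstant element of $K$ satisfies a linear homogeneous equation with constant coefficients (Srinivasan, 2017).
- An analytic vector field whose linearization has negative eigenvalues $-\mu_i$ is locally analytically conjugate to a polynomial resonant normal form (Poincaré–Dulac; see Ilyashenko & Yakovenko, 2008). Along a converging trajectory, an analytic function is therefore either identically zero or asymptotic to $ct^le^{-(k\cdot\mu)t}$, with $c\ne0$ and $k$ a vector of nonnegative integers.

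**Step I: the trajectory.** Diagonalize $\Sigma$, with eigenvalues $s_i$. Put

$$\gamma_i=s_i+\frac{s_i+\operatorname{tr}\Sigma}{\psi},\qquad b_i=s_i^2,\qquad\kappa_i=\gamma_is_i^2 .$$

The Gaussian fourth-moment formula (see Zhang et al., 2025) shows that the negative gradient of $L$ with respect to $vU$ is $\Sigma^2-\operatorname{diag}(\gamma)\Sigma\,(vU)\,\Sigma$.

The nonzero trajectory with vanishing initialization is unique up to sign and time shift. It is diagonal and balanced. The diagonal $m$ of $vU$ obeys

$$\dot m=|m|\,(I+\hat m\hat m^T)\big(b-\operatorname{diag}(\kappa)m\big),\qquad\hat m=m/|m| .$$

By the construction in Appendix C.3, $m$ is holomorphic in $\zeta=e^{2|b|t}$ near $\zeta=0$. The loss is strictly convex in $m$ and decreases below its value at zero, so $m\to m_*=(1/\gamma_i)_i$. The rates $\mu_i>0$ at this limit are the eigenvalues of $|m_*|(I+\hat m_*\hat m_*^T)\operatorname{diag}(\kappa)$.

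**Step II: matching the rates.** Suppose a nonconstant prediction is Liouvillian. The differential field that it generates then contains a nonconstant exponential polynomial. Every element of this field is meromorphic in $\zeta$ near $0$. The exponential polynomial is therefore periodic, and is a Laurent polynomial in $\zeta$. After removing its constant term, it is asymptotic to $c\zeta^j$ as $t\to+\infty$, with $j\ne0$.

It is also a ratio of functions analytic at $m_*$, evaluated along $m(t)$. Comparing exponential rates gives

$$|b|=\sum_ir_i\mu_i\qquad\text{for some }r\in\mathbb Q^d.\tag{16}$$

**Step III: the relation is exceptional.** On the connected set $s_1>\dots>s_d>0$, the $\kappa_i$ are distinct. By strict interlacing for a rank-one update, the ordered $\mu_i$ are simple and hence analytic. If (16) held on a set of positive measure, one vector $r$ would work throughout this set. By continuity it would work on the ray $(s,1,\dots,1)$, $s>1$.

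On this ray, $\gamma_1$ and $\gamma_2$ are affine in $s$. Put $Q=\gamma_2^2+(d-1)\gamma_1^2$. The numbers $\mu_i/|m_*|$ are $\kappa_2$, repeated $d-2$ times, and $(\tau\pm\sqrt\Delta)/2$, where

$$\tau=\kappa_1(1+\gamma_2^2/Q)+\kappa_2(2-\gamma_2^2/Q),\qquad\Delta=\tau^2-8\kappa_1\kappa_2 .$$

Thus (16) becomes $\sqrt R=R_0+c\sqrt\Delta$, with $R_0$ rational in $s$, $c$ constant, and

$$R=\frac{|b|^2}{|m_*|^2}=\frac{(s^4+d-1)\gamma_1^2\gamma_2^2}{Q}.$$

The quadratic $Q$ cannot vanish at all four simple roots of $s^4+d-1$, so $R$ is not a square in $\mathbb C(s)$. Hence $c\ne0$ and $\Delta$ is not a square. Squaring the relation forces $R_0=0$ and $R=c^2\Delta$.

At the root of $\gamma_1$, which is negative, we have $\gamma_2=(1+1/\psi)(1-s)\ne0$. There $R=0$ while $\Delta=\gamma_2^2\ne0$. This is a contradiction. ∎

### E.2 Proof of Proposition 3.4

Let $u$ maximize $\mathbb Ef(\theta)^2$ on the unit sphere, and take $y=f(u)$. The line $\theta=\varrho u$ is invariant. On it the predictions are $\varrho^py$, and $\dot\varrho=c\varrho^{p-1}(1-\varrho^p)$ with $c>0$.

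For $0<\varrho<1$, the inverse function $t(\varrho)$ extends meromorphically to the unit disc. It has a pole at $0$, with no logarithmic term because $p\ge3$. It gains a period $\varpi\ne0$ around $\varrho=1$.

Suppose $G(t,\varrho^p)=0$, where $G$ is a nonzero polynomial in its second argument with entire coefficients. Continuation gives $G(t(\varrho)+j\varpi,\varrho^p)=0$ on the punctured disc, for every integer $j$. Choose $t_0$ with $G(t_0,\cdot)\not\equiv0$. For large $j$ there are nonzero $\varrho_j\to0$ with $t(\varrho_j)=t_0-j\varpi$. The polynomial $G(t_0,\cdot)$ then has infinitely many roots $\varrho_j^p$, a contradiction. ∎

## F Neural Scaling Laws

The nonzero eigenvalues of each $B_j$ come in pairs $\pm b_i$. Inserting (5) into (2) therefore gives (7).

For $t\ge0$, the denominator of (5) lies between $\frac12(\lambda^2+\varepsilon\lambda e^{2\lambda t})$ and $\lambda^2+\varepsilon\lambda e^{2\lambda t}$. With $\varepsilon_i=\sigma^2k_i$ and $\lambda_i=(b_i^2+\varepsilon_i^2)^{1/2}\asymp i^{-\nu}$, we obtain

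$$L(t)-L_*\asymp\sum_{i\le D}i^{-1-\chi}\Big(1+\frac{\varepsilon_i}{\lambda_i}e^{2\lambda_it}\Big)^{-2}.$$

**The case $\chi\ge a-1$.** Here $\varepsilon_i/\lambda_i\asymp1$, and the sum is comparable to $\sum_{i\le D} i^{-1-\chi}e^{-4\lambda_it}$. The indices between $t^{1/a}$ and $2t^{1/a}$ give the lower bound $t^{-\chi/a}$. Summing over dyadic blocks gives the matching upper bound.

**The case $\chi<a-1$.** Here $\varepsilon_i/\lambda_i\asymp i^{\nu-a}$ with $\nu<a$. Put $\ell=(t/\log t)^{1/\nu}$, so that $\lambda_it\asymp(\ell/i)^\nu\log t$. Choose a sufficiently large constant $C_0$.

For $i\ge C_0\ell$, the quantity $(\varepsilon_i/\lambda_i)e^{2\lambda_it}$ is bounded, and these modes contribute the order $\ell^{-\chi}$. For $i\le\ell/C_0$ it exceeds $t^{\chi/\nu}$, and these modes contribute $O(t^{-2\chi/\nu})$. The remaining modes contribute $O(\ell^{-\chi})$. Hence $L(t)-L_*\asymp\ell^{-\chi}$, which is the second row of Table 1. ∎
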